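# THE CHOICE BETWEEN KRUSKAL'S STRESS FORMULAS WHEN THE SIGNAL IS WEAK

Claude

*Autonomous unpublished manuscript*

De Leeuw and Stoop left open which of Kruskal's two stress formulas should be used. We answer this question for bad fit caused by large additive error. Suppose $n$ points follow a bounded, atomless, full-dimensional distribution in a fixed dimension $p$. Only the rank order of $\lambda d_{ij}+\varepsilon_{ij}$ is observed, where the errors are independent with a common smooth density, and $\lambda\to0$. The global minimizers of formula one in $p$ dimensions then approach one fixed shape, whatever the true configuration is. Those of formula two converge to the true configuration, up to similarity, as soon as $n\lambda^2\to\infty$. No method can guarantee recovery below this threshold. If moreover $n\lambda^4\to0$ and the density is log-concave, formula two is asymptotically efficient, even among methods that know the numerical data and the error distribution.

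Key words: nonmetric scaling, stress, monotone regression, consistency, asymptotic efficiency.

## Introduction

The nonmetric scaling method of Kruskal (1964a, b) comes with two loss functions. *Formula one* divides the raw stress by the sum of squares of the distances. *Formula two* divides it by their sum of squares about the mean. Kruskal and Carroll (1969) recommended the second. De Leeuw and Stoop (1984) derived upper bounds, and argued from them that each formula has a bias of its own, strongest when the fit is bad. They expected formula one to favor regular shapes and formula two to favor clumps, and they could not choose between the two.

We make the choice in a model where the dissimilarities are an unknown increasing function of $\lambda\times\text{distance}+\text{error}$. Under the regularity assumptions of the next section, and for global minimizers in the true dimension, we prove the following.

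- For small $\lambda$, the error of formula one is bounded away from zero, unless the true points follow one exceptional distribution (Theorem 2).
- The mean squared error of formula two is $O(\lambda^2+1/(n\lambda^2))$ (Theorem 3).
- No method can guarantee recovery if $n\lambda^2$ stays bounded (Theorem 4).
- For $n^{-1/2}\ll\lambda\ll n^{-1/4}$, formula two has an explicit asymptotic error. For log-concave error densities this error is the smallest possible, constant included (Theorems 4 and 5).

The closest earlier work concerns metric scaling. Buja, Logan, Reeds and Shepp (1994) found the limiting solution for equal dissimilarities, and Damrich and Kobak (2026) showed that it persists for nearly equal ones. Theorem 2 is a nonmetric counterpart. Ramsay (1977) developed maximum likelihood scaling for a specified error law, and Li, Tang, Charon and Priebe (2020) proved central limit theorems for classical scaling. Recovery from ordinal data has been proved for error-free comparisons (Kleindessner and von Luxburg, 2014; Arias-Castro, 2017), and for noisy triplets with a known response function (Jain, Jamieson and Nowak, 2016). We know of no earlier consistency or efficiency theorem for formula two. De Leeuw (2024) treats its numerical minimization.

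## Notation and Definitions

There are $N=\binom n2$ pairs $e=\{i,j\}$. For vectors indexed by pairs, $\langle v,w\rangle=N^{-1}\sum_e v_ew_e$, with norm $\|v\|$. The mean of $v$ is $\bar v$, and $\tilde v=v-\bar v$. A *configuration* $X$ is an $n\times p$ matrix with rows $x_i$, norm $\|X\|^2=n^{-1}\sum|x_i|^2$, and distance vector $d(X)$. We take $n\ge p+2$, and evaluate stress only when the points do not all coincide.

Let $\Delta$ be a ranking of the pairs, and let $\hat d$ be the monotone regression of $d(X)$ on $\Delta$. The two formulas are

$$\sigma_1(X)=\frac{\|d(X)-\hat d\|}{\|d(X)\|},\qquad \sigma_2(X)=\frac{\|d(X)-\hat d\|}{\|\tilde d(X)\|}.\tag{1}$$

Following De Leeuw and Stoop, put $\tau(X)=\|\tilde d(X)\|/\|d(X)\|$, and let $\kappa(n,p)$ be its minimum. Let $\mathcal K$ be the cone of vectors that have mean zero and are monotone with $\Delta$. Projection on this cone gives

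$$\sigma_1=\tau\sigma_2,\qquad \sigma_2^2=1-\rho^2,\qquad \rho(X)=\max_{f\in\mathcal K,\ \|f\|\le1}\frac{\langle f,d(X)\rangle}{\|\tilde d(X)\|}.\tag{2}$$

The following two assumptions hold throughout.

*Assumption A.* The dimension $p$ is fixed. The points $z_i$ of the true configuration $Z$, which may depend on $n$, lie in a fixed ball. Their empirical distribution converges weakly to a distribution $\nu$ that has no atoms and is not carried by a hyperplane.

*Assumption B.* With $D=d(Z)$, the ranking $\Delta$ is that of

$$Y_{ij}=\lambda D_{ij}+\varepsilon_{ij}\qquad(i<j),$$

where $0<\lambda\le1$ may depend on $n$. The errors are independent with density $\phi=e^{-V}$, and $V$ has a bounded continuous second derivative.

Normal, logistic, Student and Cauchy errors all qualify. The *error* of a configuration is

$$\operatorname{err}(X)=\inf_T\|TX-Z\|^2,\tag{3}$$

where $T$ runs through the similarity transformations, reflections included. It is bounded by a constant. We abbreviate

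$$\eta=\frac1{\lambda\sqrt n},\qquad \zeta=\eta+\lambda .$$

"With high probability" means with probability tending to one. The letters $c,C$ denote positive constants that do not depend on $n$ or $\lambda$.

We need some facts about the errors. Let $s=V'$ be the *score*, and let $I=\int s^2\phi$. By Taylor's theorem,

$$\phi(y-\theta)/\phi(y)=\exp\{\theta s(y)+O(\theta^2)\}\tag{4}$$

uniformly in $y$ and $\theta$. Integration gives $\int e^{\theta s}\phi\le e^{C\theta^2}$, so $s$ has subgaussian tails.

Let $P_e$ be the distribution of $Y_e$, and let $P=N^{-1}\sum P_e$. Write $P_eg=\int g\,dP_e$, and let $\|g\|_P$ and $\|g\|_\phi$ be the $L^2$ norms under $P$ and $\phi$. By (4), the density of $P_e$ with respect to $\phi(y)\,dy$ lies between $e^{-C(1+|s|)}$ and $e^{C(1+|s|)}$. It also equals $1+\lambda D_es+O(\lambda^2e^{C|s|})$. Hölder's inequality therefore gives, for all functions $g$ and sets $B$,

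$$P_e|g|\le C\|g\|_P,\qquad P_e(B)\le C\,P(B)^{7/8},\tag{5}$$

$$P_eg-Pg=\lambda\beta(g)\tilde D_e+O(\lambda^2\|g\|_P),\qquad \beta(g)=\int gs\phi .\tag{6}$$

Also $|\beta(g)|\le C\|g\|_P$. If $g$ is bounded and nondecreasing, then $\beta(g)=\int\phi\,dg\ge0$, and this is positive unless $g$ is constant.

## Basic Results

Formula two sees only centered distances. The first lemma shows that these suffice.

*Lemma 1*

a: $\tau(X)\ge\kappa(p+2,p)>0$ for all $X$.

b: For every $C_0$ there are a constant $C$ and a weak neighborhood of $\nu$ with the following property for large $n$. Let $Z'$ have points of length at most $C_0$ and an empirical distribution in that neighborhood, and let $\|d(X)\|\le C_0$. Then, after a rigid motion of $X$,

$$\|X-Z'\|\le C\|\tilde d(X)-\tilde d(Z')\|.$$

*Proof.* There are no $p+2$ distinct equidistant points in $\mathbb R^p$, so $\kappa(p+2,p)>0$ by compactness. On each subset of $p+2$ points we have $\sum(d_e-\bar d)^2\ge\kappa(p+2,p)^2\sum d_e^2$, where $\bar d$ is the overall mean. Averaging over subsets proves (a).

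For (b), put $D'=d(Z')$ and write $d(X)=D'+b+v$, with $b$ constant and $\bar v=0$. Both $b$ and $\|v\|$ are bounded. We first show that $|b|\le C\|v\|$.

Choose $2p+2$ disjoint balls $B_l$ with positive $\nu$-measure and $\nu$-null boundaries. Let $\nu'$ be the empirical distribution of $Z'$. For a unit vector $(t_l)$ with sum zero, put $y_i=t_l/\nu'(B_l)$ if $z'_i\in B_l$, and $y_i=0$ otherwise. The $y_i$ are bounded and sum to zero.

The integral $\iint|x-x'|\,d\mu\,d\mu$ is negative for every nonzero compactly supported signed measure $\mu$ of total mass zero (Székely and Rizzo, 2013). If the neighborhood is small enough, it follows that $n^{-2}\sum_{i,j}y_iy_jD'_{ij}\le-c$ for all $(t_l)$.

These vectors $(t_l)$ form the unit sphere of a space of dimension $2p+1$. We can thus choose one with $\sum y_ix_i=\sum y_iz'_i=0$. Then $\sum y_iy_jd_{ij}(X)^2=\sum y_iy_jD_{ij}'^{\,2}=0$. Subtraction gives

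$$0=2b\,n^{-2}\sum_{i,j}y_iy_jD'_{ij}+O(b^2/n)+O(\|v\|).$$

Hence $|b|\le C\|v\|$, and $\delta=\|d(X)-D'\|\le C\|v\|$.

Next choose an index $o$ for which the mean of $(d_{oj}(X)-D'_{oj})^2$ over $j\ne o$ is at most $\delta^2$. Translate both configurations so that $x_o=z_o'=0$. Move each $x_j$ radially to a point $x'_j$ of length $|z'_j|$. Then $\|X-X'\|\le\delta$ and $\|d(X')-D'\|\le3\delta$. The points of $X'$ are bounded, so in Frobenius norm

$$\|X'X'^\top-Z'Z'^\top\|_F\le Cn\delta .$$

By Lemma 5.4 of Tu et al. (2016), some orthogonal $O$ satisfies

$$\|X'O-Z'\|_F^2\le\frac{\|X'X'^\top-Z'Z'^\top\|_F^2}{2(\sqrt2-1)\,\omega},$$

where $\omega$ is the smallest eigenvalue of $Z'^\top Z'$. Assumption A gives $\omega\ge cn$, so $\|X'O-Z'\|\le C\delta$. □

The next lemma uses the symmetrization and Gaussian comparison inequalities in Ledoux and Talagrand (1991).

*Lemma 2*

Let $\mathcal U$ be a set of configurations of norm at most $r$ that contains $0$. Suppose $h(0)=0$ and

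$$|h_{ij}(U)-h_{ij}(U')|\le\ell_{ij}\,(|u_i-u_i'|+|u_j-u_j'|)\qquad(U,U'\in\mathcal U).$$

If the $\xi_e$ are independent with mean zero, then

$$E\sup_{U\in\mathcal U}|\langle\xi,h(U)\rangle|\le Crn^{-1/2}\Big(N^{-1}\sum_e\ell_e^2E\xi_e^2\Big)^{1/2}.\tag{7}$$

*Proof.* At the cost of a constant factor, we may replace $\xi_e$ by $\gamma_e\xi_e$, with independent standard normal $\gamma_e$. Condition on $\xi$, and put $m_i^2=\sum_j\ell_{ij}^2\xi_{ij}^2$. The increments of $\sum\gamma_e\xi_eh_e(U)$ have variance at most $2\sum m_i^2|u_i-u'_i|^2$.

By the Sudakov–Fernique inequality, the expected supremum is at most that of $\sqrt2\sum m_i\gamma_i^\top u_i$, with independent standard normal vectors $\gamma_i$. The latter is at most $r(2np\sum m_i^2)^{1/2}$. Since $h(0)=0$, absolute values cost a factor two. Divide by $N$ and average over $\xi$. □

Put $w(U)=d(Z+U)-D$. Then $\|w(U)\|\le2\|U\|$, and Lemma 2 applies with $\ell_e=1$. Because $\langle\xi,\tilde w\rangle=\langle\xi,w\rangle-\bar\xi\bar w$, we also have

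$$E\sup_{\|U\|\le r}|\langle\xi,\tilde w(U)\rangle|\le Crn^{-1/2}(E\|\xi\|^2)^{1/2}.\tag{8}$$

We must make this bound uniform over all monotone transformations of the data, including those concentrated on a few extreme ranks. A logarithmic loss at this point would spoil both the threshold and the efficiency.

Let $F$ be the distribution function of $P$, and choose $m$ with $2^{-m}\le n^{-7/4}<2^{1-m}$. We divide the real line into intervals as follows.

- The two *tails* are $\{F\le2^{-m}\}$ and $\{F>1-2^{-m}\}$.
- The *blocks* are $\{2^{-l-1}<F\le2^{-l}\}$ and $\{1-2^{-l}<F\le1-2^{-l-1}\}$, for $1\le l<m$.
- Each block is cut into $k=\lceil\log^4n\rceil$ *cells* of equal $P$-mass.
- Each cell is cut into $n^6$ *slots* of equal $P$-mass.

Let $\mathcal M$ be the set of nondecreasing functions that are constant on each slot and on each tail. Define

$$G(g,U)=N^{-1}\sum_e\{g(Y_e)-P_eg\}\,\tilde w_e(U),\qquad \Gamma(g,r)=\sup_{\|U\|\le r}|G(g,U)|.$$

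*Lemma 3*

With high probability the following hold.

a: Every $f\in\mathcal K$ can be written as $f=f^\circ(Y)+f^\bullet$, where $f^\circ\in\mathcal M$ and $f^\bullet$ is supported on mutually disjoint pairs. Moreover $\sup|f^\circ|\le\max|f_e|$, and

$$\|f^\circ(Y)\|^2+\|f^\bullet\|^2\le\|f\|^2,\qquad \|f^\circ\|_P\le(1+o(1))\|f^\circ(Y)\|.$$

b: For all $g,g'\in\mathcal M$ and $1/n\le r\le n$,

$$\Gamma(g-g',r)\le Crn^{-1/2}\Big\{\|g-g'\|_P+\frac{\|g\|_P+\|g'\|_P}{\log n}\Big\}.\tag{9}$$

*Proof.* By (5), the probability that some slot holds two observations is $O(n^{4-21/4})$. The probability that two intersecting pairs both fall in the tails is $O(n^{3-49/16})$. Exclude these events.

Consider the half-lines that are unions of slots and tails. There are polynomially many, and each has expected count at least $cn^{1/4}$. By Chernoff's bound we may assume that each holds at least $1-1/\log n$ times its expected count.

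Given $f$, let $a_-$ and $a_+$ be its smallest and largest values on pairs outside the tails. Put $f^\circ=f_e$ on the slot holding $Y_e$, and interpolate monotonically within $[a_-,a_+]$ on empty slots. Put $f^\circ=\min(a_-,0)$ on the lower tail and $f^\circ=\max(a_+,0)$ on the upper tail.

Then $f^\circ(Y_e)f^\bullet_e\ge0$ for every $e$, which gives the first displayed inequality. The squares of the positive and negative parts of $f^\circ$ are nonnegative combinations of indicators of our half-lines. This gives the second, and proves (a).

For (b), first fix $r$ and a single function $g$ with $\|g\|_P\le1$ and $\sup|g|\le n^{15/16}$. By (8), $E\Gamma(g,r)\le Crn^{-1/2}$. We use Talagrand's inequality in the form of Massart (2000, Theorem 3). It says that a supremum $\Gamma$ of absolute values of sums of independent centered terms, with terms bounded by $b$ and sums of variance at most $v$, satisfies

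$$\Pr\{\Gamma>2E\Gamma+C\sqrt{vx}+Cbx\}\le e^{-x}.$$

Here $|\tilde w_e|\le Cr\sqrt n$, so we can take $b=Crn^{-9/16}$. By (5), $P_eg^2\le Cn^{15/16}$, so we can take $v=Cr^2n^{-17/16}$. With $x=n^{1/16}$ we obtain

$$\Pr\{\Gamma(g,r)>Crn^{-1/2}\}\le\exp(-n^{1/16}).\tag{10}$$

Let $\mathcal S$ be the space of functions that are constant on cells and tails. Apply (10) to all powers of two $r$ in $[1/n,2n]$ and to two families of functions:

- a $\frac12$-net of the unit sphere of $\mathcal S$, in the norm $\|\cdot\|_P$;
- the functions $P(J)^{-1/2}1_{J\cap H}$, where $J$ is a cell and $H$ is one of our half-lines.

For large $n$ all these functions are bounded by $n^{15/16}$, and there are $\exp\{O(\log^5n)\}$ of them. With high probability, then, none of the events in (10) occurs. Since $\Gamma(\cdot,r)$ is a seminorm and is monotone in $r$, we get $\Gamma(g,r)\le Crn^{-1/2}\|g\|_P$ for all $g\in\mathcal S$ and $1/n\le r\le n$.

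Now let $g\in\mathcal M$. Let $g^\flat\in\mathcal S$ be its minimum on each cell and tail, and let $o_J$ be its oscillation on the cell $J$. On $J$, the function $g-g^\flat$ is a nonnegative combination of indicators $1_{J\cap H}$ with total weight $o_J$. Therefore

$$\|g-g^\flat\|_P\le\sum_Jo_JP(J)^{1/2},\qquad \Gamma(g-g^\flat,r)\le Crn^{-1/2}\sum_Jo_JP(J)^{1/2}.$$

On a block with index $l$, monotonicity gives $|g|\le2^{(l+1)/2}\|g\|_P$, and the cells have mass $2^{-l-1}/k$. The block thus contributes at most $2\|g\|_P/\sqrt k$ to the sum. There are fewer than $2m$ blocks, so the sum is $O(\|g\|_P/\log n)$. Applying this to $g$ and $g'$, and the bound on $\mathcal S$ to $g^\flat-g'^\flat$, proves (9). □

We can now describe how monotone regression acts on all configurations at once.

*Theorem 1*

With high probability the following hold for all $f\in\mathcal K$ with $\|f\|\le1$. The number $\beta=\beta(f^\circ)$ satisfies $0\le\beta\le C$.

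a: If $\|U\|\le r$ and $1/n\le r\le n$, then

$$|\langle f,w(U)\rangle-\lambda\beta\langle\tilde D,w(U)\rangle|\le C\lambda\zeta r .\tag{11}$$

b: If $\|d(X)\|\le C_0$, then, with $C$ depending on $C_0$,

$$|\langle f,d(X)\rangle-\lambda\beta\langle\tilde D,d(X)\rangle|\le C\lambda\zeta .\tag{12}$$

c: $\rho(X)\le C(\lambda+n^{-1/2})$ for all $X$.

*Proof.* Since $f$ has mean zero, $\langle f,w\rangle=\langle f,\tilde w\rangle$. Over any set of mutually disjoint pairs, $\sum\tilde w_e(U)^2\le8nr^2$. Hence $|\langle f^\bullet,\tilde w(U)\rangle|\le Crn^{-1/2}\|f^\bullet\|$. Together with (6) this gives

$$\langle f,w(U)\rangle=\lambda\beta\langle\tilde D,w(U)\rangle+G(f^\circ,U)+O(rn^{-1/2}\|f^\bullet\|+\lambda^2r).\tag{13}$$

Part (a) follows from (9) with $g'=0$, because $n^{-1/2}+\lambda^2=\lambda\zeta$. For (b), center $X$ and use $d(X)=w(X-Z)-w(-Z)$. For (c), scale $X$ so that $\|\tilde d(X)\|=1$. Then $\|d(X)\|\le C$ by Lemma 1a, and (b) applies. □

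## Results for Formula One

Buja et al. (1994) proved that a unique distribution $\nu_p$ maximizes $E|x-x'|$, for independent identically distributed $x,x'\in\mathbb R^p$ with $E|x|^2\le1$. For $p=1$ it is uniform on an interval. For $p=2$ it is the projection on a plane of the uniform distribution on a sphere. For $p\ge3$ it is uniform on a sphere.

*Theorem 2*

Let $X$ minimize $\sigma_1$. Center it and scale it so that $\|X\|=1$.

a: With high probability, $\tau(X)^2\le\kappa(n,p)^2+C(\lambda^2+1/n)$.

b: If $\lambda\to0$, the empirical distribution of $X$ converges weakly to $\nu_p$, in probability.

c: If $\nu$ is not similar to $\nu_p$, there are $c,\lambda_0>0$ such that $\operatorname{err}(X)\ge c$ with high probability whenever $\lambda\le\lambda_0$.

*Proof.* By (2), $\tau(X)^2-\rho(X)^2\le\sigma_1(X)^2\le\kappa(n,p)^2$. Part (a) follows from Theorem 1c.

For a distribution $\mu$, put $\tau(\mu)^2=1-(E|x-x'|)^2/E|x-x'|^2$. If $\mu$ is the empirical distribution of a configuration $X'$, then $\tau(X')^2=\tau(\mu)^2+O(1/n)$. Hence $\limsup\kappa(n,p)\le\tau(\nu_p)$.

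If $\lambda\to0$, part (a) shows that $E|x-x'|$, computed from $X$, tends to its maximum. The distributions with $E|x|^2\le1$ form a weakly compact set on which $E|x-x'|$ is continuous. Uniqueness of $\nu_p$ now gives (b).

In case (c) we have $\tau(Z)\to\tau(\nu)>\tau(\nu_p)$. By (a), $\tau(Z)-\tau(X)\ge c$ for small $\lambda$. But $\tau$ is invariant under similarities, and comparison of the normalized distance vectors gives $|\tau(Z)-\tau(X)|\le4\operatorname{err}(X)^{1/2}/\|D\|$. □

This confirms the tendency to regularity that De Leeuw and Stoop expected. It persists even when $\lambda$ is a small constant and the number of objects grows without bound.

## Results for Formula Two

*Theorem 3*

With high probability, every $X$ with $\sigma_2(X)\le\sigma_2(Z)$ satisfies

$$\operatorname{err}(X)\le C\Big(\lambda^2+\frac1{n\lambda^2}\Big).$$

In particular, the minimizers of formula two are consistent if $\lambda\to0$ and $n\lambda^2\to\infty$.

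*Proof.* The error is bounded, so we may assume that $\zeta$ is below any prescribed small constant. Note that $c\le\|\tilde D\|\le C$, by Assumption A and Lemma 1a.

Fix a bounded nondecreasing $g$ with $\int g\phi=0$ and $\|g\|_\phi=1$. By (6) and Chebyshev's inequality,

$$\langle g(Y),\tilde D\rangle=\lambda\beta(g)\|\tilde D\|^2+O(\lambda^2)+O_P(1/n).$$

Also $\|g(Y)\|=1+O(\lambda)+o_P(1)$. Using the centered vector $g(Y)$ in (2), we find

$$\rho(Z)\ge\lambda\|\tilde D\|\{\beta(g)-O(\lambda)-o_P(1)\}.\tag{14}$$

Thus $\rho(X)\ge\rho(Z)\ge c\lambda$ with high probability.

Let the unit vector $f\in\mathcal K$ attain $\rho(X)$, and put $\beta=\beta(f^\circ)$. First scale $X$ so that $\|\tilde d(X)\|=\|\tilde D\|$. By Lemma 1a and (12),

$$\rho(Z)\|\tilde D\|\le\langle f,d(X)\rangle\le\lambda\beta\langle\tilde D,d(X)\rangle+C\lambda\zeta .\tag{15}$$

Both $\beta$ and $\langle\tilde D,d(X)\rangle$ are bounded above, and $\beta\ge0$. By (15) both are therefore at least $c$. A second application of (12) gives

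$$\langle f,D\rangle=\lambda\beta\|\tilde D\|^2+O(\lambda\zeta)\ge c\lambda .\tag{16}$$

Now rescale $X$, by a bounded positive factor, so that

$$\tilde d(X)=\tilde D+v,\qquad\langle\tilde D,v\rangle=0 .\tag{17}$$

Then $\|v\|\le C$. The inequalities $\rho(X)\ge\rho(Z)\ge\langle f,D\rangle/\|\tilde D\|$ yield

$$\langle f,v\rangle\ge\langle f,D\rangle\Big\{\big(1+\|v\|^2/\|\tilde D\|^2\big)^{1/2}-1\Big\}\ge c\lambda\|v\|^2 .$$

By Lemma 1b, a rigid motion brings $X$ into the form $Z+U$ with $\|U\|\le C\|v\|$. Here $\tilde w(U)=v$ is orthogonal to $\tilde D$, so (11) gives

$$\langle f,v\rangle\le C\lambda\zeta\max(\|v\|,1/n).$$

Since $\zeta\ge1/n$, the last two displays imply $\|v\|\le C\zeta$. Hence $\|U\|\le C\zeta$. □

So formula two does not create spurious clumps in this regime. The next result shows that its normalization is essentially the only one that works.

*Corollary*

Let $\Omega$ be a positive, similarity-invariant function of distributions that have finite positive variance, continuous in the quadratic Wasserstein metric. Write $\Omega(X)$ for its value at the empirical distribution of $X$. If $\Omega$ is not constant, there is a $\nu$ as in Assumption A for which minimizers of $\sigma_2(X)\Omega(X)$ are inconsistent whenever $\lambda\to0$.

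*Proof.* The distributions allowed by Assumption A are dense, so two of them satisfy $\Omega(\nu')<\Omega(\nu)$. By Theorem 1c, $\sigma_2\to1$ uniformly in $X$. Configurations with error tending to zero therefore have loss tending to $\Omega(\nu)$. Configurations approximating $\nu'$ have smaller loss. □

## An Excursion into Lower Bounds

Here we allow any estimator based on the numbers $Y_{ij}$, with $\lambda$ and $\phi$ known. Put $t_{ij}=(z_i-z_j)/D_{ij}$, with $t_{ij}=0$ if $z_i=z_j$. Define

$$A_i=\sum_jt_{ij}t_{ij}^\top,\qquad \Sigma(z)=\int\frac{(z-z')(z-z')^\top}{|z-z'|^2}\,d\nu(z'),\qquad \Lambda=\int\operatorname{tr}\Sigma(z)^{-1}d\nu(z).$$

Since $\nu$ has no atoms, $\Sigma$ is continuous and $A_i/n-\Sigma(z_i)\to0$ uniformly in $i$. Since $\nu$ is not carried by a hyperplane, $\Sigma$ is positive definite.

*Theorem 4*

a: Let the $z_i$ be drawn independently from a continuously differentiable, compactly supported density with finite Fisher information. Then every estimator has $E\operatorname{err}\ge c/(1+n\lambda^2)$ for large $n$. No estimator is consistent if $n\lambda^2$ is bounded.

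b: Let $n\lambda^2\to\infty$ and $\delta>0$. There are $K,c>0$ with the following property for large $n$. For every estimator there is a $Z'$ with $\max_i|z_i'-z_i|\le K\eta$ such that, when $Z'$ is the true configuration,

$$\Pr\Big\{\operatorname{err}\ge(1-\delta)\frac{\Lambda}{I\,n\lambda^2}\Big\}\ge c .$$

*Proof.* We adapt the van Trees inequality (Gill and Levit, 1995). Let the true points $z_i'$ be independent, with smooth compactly supported densities $\pi_i$ and information matrices $\mathcal J_i$. Primes denote quantities computed from $Z'$.

Given the estimate $X$, let $H$ be the projector on the orthogonal complement in $\mathbb R^n$ of the constant vector and the columns of $X$. In case (b), remove the columns of the fixed configuration $Z$ as well. Then $\operatorname{err}\ge\|HZ'\|^2$, and $\sum_i(1-H_{ii})\le2p+1$.

The gradient in $z'_i$ of the joint log-density of $Z'$ and $Y$ is

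$$S_i=\lambda\sum_js(\varepsilon_{ij})t'_{ij}+\nabla\log\pi_i(z_i'),\qquad ES_iS_i^\top=\lambda^2I\,EA_i'+\mathcal J_i .$$

Let $W_i$ be fixed, uniformly bounded, positive definite matrices. The projector $H$ depends only on $Y$. Integration by parts in $z_i'$, for fixed $Y$, therefore gives

$$E\,(HZ')_i^\top W_iS_i=-E\,H_{ii}\operatorname{tr}W_i .$$

Sum over $i$ and use the Cauchy–Schwarz inequality:

$$E\|HZ'\|^2\ge\frac{\{n^{-1}\sum\operatorname{tr}W_i-O(1/n)\}^2}{n^{-1}\sum\operatorname{tr}\{W_i^2(\lambda^2I\,EA'_i+\mathcal J_i)\}}.\tag{18}$$

Taking every $W_i$ equal to the identity gives the bound in (a). The error is bounded, so it cannot then tend to zero in probability.

For (b), take $W_i=\Sigma(z_i)^{-1}$. Let $\pi_i$ be a fixed smooth density of finite information, rescaled to the ball of radius $K\eta$ about $z_i$. Then $\mathcal J_i=O(n\lambda^2/K^2)$, and $EA'_i/n-\Sigma(z_i)\to0$ uniformly. For large $K$, (18) gives

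$$E\|HZ'\|^2\ge(1-\delta/2)\eta^2\Lambda/I .$$

Also $\|HZ'\|=\|H(Z'-Z)\|\le K\eta$. Hence $\|HZ'\|^2\ge(1-\delta)\eta^2\Lambda/I$ with probability at least $c$ under the prior, and therefore under some fixed $Z'$. □

## The Efficiency of Formula Two

Let $\psi$ be the projection of $s$ on the nondecreasing functions in $L^2(\phi)$, and let $I_*=\int\psi^2\phi$. Then $\beta(\psi)=I_*$, and $\beta(g)\le\int g\psi\phi$ for all nondecreasing $g\in L^2(\phi)$. Thus $0<I_*\le I$, and $I_*=I$ exactly when $\phi$ is log-concave.

For bounded Lipschitz $h$, the functions $\psi\pm th(\psi)$ are nondecreasing for small $t$. It follows that $\psi=E(s\mid\psi)$, so $\psi$ has mean zero and finite moments of all orders.

Estimating the score from the data is the classical route to adaptive estimation (Stone, 1975). The projection $\psi$ and the number $I_*$ were studied for linear regression by Feng, Kao, Xu and Samworth (2024). The proof below shows that Kruskal's monotone regression estimates $\psi$ automatically.

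*Theorem 5*

Suppose $n\lambda^2\to\infty$ and $n\lambda^4\to0$. Let $\hat X$ minimize $\sigma_2$, and define $U^*$ by

$$u_i^*=\frac1{\lambda I_*}A_i^{-1}\sum_j\psi(\varepsilon_{ij})\,t_{ij}.\tag{19}$$

a: After a similarity transformation, $\|\hat X-Z-U^*\|=o_P(\eta)$.

b: $n\lambda^2\operatorname{err}(\hat X)\to\Lambda/I_*$ in probability.

*Proof.* We have $\eta\to0$, $\lambda=o(\eta)$ and $\eta n^{-1/2}=\lambda\eta^2$. Put

$$g_*=\psi/\sqrt{I_*},\qquad \xi_e=g_*(\varepsilon_e),\qquad a=\lambda\sqrt{I_*}.$$

Let $f$ attain $\rho(\hat X)$. Normalize and position $\hat X$ as in the proof of Theorem 3. Take $r=K\eta$, with $K$ a sufficiently large constant. All estimates below are uniform over $\|U\|\le r$.

*Step 1. The fitted transformation approaches $g_*$.* The function $g$ in (14) can approximate $g_*$ as closely as we like. Hence (14) and (15) give $\beta(f^\circ)\ge\sqrt{I_*}-o_P(1)$.

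On $\{|s|\le\log n\}$, the density of $P$ with respect to $\phi(y)\,dy$ is $1+o(1)$, by (4). The complement has mass $O(e^{-c\log^2n})$ under both distributions. So $\|g\|_\phi=(1+o(1))\|g\|_P+o(1)$, uniformly over $|g|\le2n$. Since $|f^\circ|\le n$, Lemma 3a gives

$$1-o_P(1)\le\int f^\circ g_*\phi\le\|f^\circ\|_\phi\le\|f^\circ(Y)\|+o(1)\le1+o(1).$$

Consequently, in probability,

$$\|f^\circ-g_*\|_\phi\to0,\qquad \|f^\bullet\|\to0,\qquad \beta(f^\circ)\to\sqrt{I_*}.$$

Fix $\delta>0$ and a bounded continuous nondecreasing $g$ with $\|g-g_*\|_\phi\le\delta$. Discretize it to $g_n\in\mathcal M$, uniformly bounded and converging to $g$ on compact sets. By (9),

$$\Gamma(f^\circ-g_n,r)\le C(\delta+o_P(1))\lambda\eta^2 .$$

The variables $g_n(Y_e)-P_eg_n-\xi_e$ are independent and centered, with variances at most $\delta^2+o(1)$. By (8), the expected supremum of $|G(g_n,U)-\langle\xi,\tilde w(U)\rangle|$ is at most $C(\delta+o(1))\lambda\eta^2$.

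Now $\delta$ is arbitrary, $\bar\xi=O_P(1/n)$, and $\lambda^2r=o(\lambda\eta^2)$. Thus (13) becomes

$$\langle f,w(U)\rangle=\langle\xi,w(U)\rangle+o_P(\lambda\eta^2)\qquad\text{whenever }\langle\tilde D,w(U)\rangle=0 .\tag{20}$$

*Step 2. Linearization.* Put $L_{ij}(U)=t_{ij}^\top(u_i-u_j)$ and $Q=w-L$. As a function of $y=u_i-u_j$, the remainder $Q_{ij}$ has a gradient of length at most $\min(2,2|y|/D_{ij})$.

Each $U$ has at most $\lfloor nr\rfloor$ rows longer than $\sqrt r$. For a set $S$ of that size, let $\mathcal U_S$ consist of the $U$ whose long rows all lie in $S$. On $\mathcal U_S$, the map $Q$ satisfies the hypothesis of Lemma 2 with

$$\ell^S_{ij}=\begin{cases}2&\text{if }\{i,j\}\text{ meets }S,\\ \min(2,\,4\sqrt r/D_{ij})&\text{otherwise.}\end{cases}$$

Since $r\to0$ and $\nu$ has no atoms, $\max_S\|\ell^S\|\to0$. The same holds for the fourth-power mean $\|\ell^S\|_4$.

For independent standard normal $\gamma_e$, Lemma 2 shows that $\sup_{\mathcal U_S}|\langle\gamma,Q(U)\rangle|$ has expectation $o(rn^{-1/2})$. This supremum is a Lipschitz function of $\gamma$ with constant $Cr/n$, and there are $e^{o(n)}$ sets $S$. By Gaussian concentration, the maximum over $S$ also has expectation $o(rn^{-1/2})$.

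Symmetrization and the contraction principle transfer this bound to bounded independent centered variables. Our $\xi_e$ is such a variable plus a centered variable of arbitrarily small variance. The latter is covered by Lemma 2 with $\ell_e=2$. Hence

$$\langle\xi,w(U)\rangle=\langle\xi,L(U)\rangle+o_P(\lambda\eta^2).\tag{21}$$

*Step 3. Properties of $U^*$.* By (19), $aA_iu_i^*=\sum_j\xi_{ij}t_{ij}$. Therefore

$$E|u_i^*|^2=a^{-2}\operatorname{tr}A_i^{-1},\qquad E|u_i^*|^4\le C\eta^4 .$$

Two different rows have only one variable $\xi_{ij}$ in common. Removing it changes a row by $O(\eta/\sqrt n)$ in $L^4$, so the covariance of their squared lengths is $o(\eta^4)$. It follows that

$$\|U^*\|^2/\eta^2\to\Lambda/I_*\quad\text{in probability.}\tag{22}$$

Each $\xi_e$ enters two rows, with coefficients $O(1/(\lambda n))$. So for bounded nonrandom matrices $M_j$,

$$E\Big|n^{-1}\sum_jM_ju_j^*\Big|^2\le C\eta^2/n .\tag{23}$$

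Direct expansion gives

$$\langle\xi,L(U)\rangle-a\langle L(U^*),L(U)\rangle=\frac aN\sum_iu_i^\top\sum_jt_{ij}t_{ij}^\top u_j^* ,$$

which is $o_P(\lambda\eta^2)$ by (23).

We also have $|Q_{ij}(U)|\le\ell^S_{ij}(|u_i|+|u_j|)$ on $\mathcal U_S$. Hölder's inequality and the fourth moments of $U^*$ give

$$\langle L(U^*),Q(U)\rangle=o_P(\eta^2),\qquad \|Q(U^*)\|=o_P(\eta).$$

Combining these estimates with (21), we obtain

$$\langle\xi,w(U)\rangle=a\langle L(U^*),w(U)\rangle+o_P(\lambda\eta^2).\tag{24}$$

*Step 4. Comparison.* Set to zero the rows of $U^*$ that are longer than one. By the fourth moment bound, this changes $U^*$ by $O_P(\eta^2)$. Add the result to $Z$.

By (23), both $\langle L(U^*),1\rangle$ and $\langle L(U^*),\tilde D\rangle$ are $o_P(\eta)$. Rescaling by a factor $1+o_P(\eta)$ therefore produces a configuration $X^*$ with bounded points that satisfies (17), with some $v^*$ in place of $v$. Moreover,

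$$\|X^*-Z-U^*\|=o_P(\eta),\qquad \|v^*-L(U^*)\|=o_P(\eta).$$

With high probability, both $\hat X$ and $X^*$ lie within distance $r$ of $Z$.

By (16) and Step 1, $\langle f,D\rangle=(1+o_P(1))\,a\|\tilde D\|^2$. Let $X$ be any configuration within $r$ of $Z$ that satisfies (17). Using (20) and (24), we get

$$\begin{aligned}\|\tilde D\|\frac{\langle f,d(X)\rangle}{\|\tilde d(X)\|}&=\frac{\langle f,D\rangle+\langle f,v\rangle}{(1+\|v\|^2/\|\tilde D\|^2)^{1/2}}\\[4pt]&=\langle f,D\rangle+\tfrac a2\|v^*\|^2-\tfrac a2\|v-v^*\|^2+o_P(\lambda\eta^2).\end{aligned}$$

The left side is largest at $\hat X$, by (2). Comparison with $X^*$ shows that $\|\tilde d(\hat X)-\tilde d(X^*)\|=o_P(\eta)$. Lemma 1b, with $Z'=X^*$, now proves (a).

For (b), write the transformed solution as $\hat X=Z+\hat U$. Let $H$ project on the orthogonal complement of the constant vector and the columns of $\hat X$. Then

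$$\|H\hat U\|^2=\|HZ\|^2\le\operatorname{err}(\hat X)\le\|\hat U\|^2 .$$

The matrix $n^{-1}[1,\hat X]^\top[1,\hat X]$ has eigenvalues bounded away from zero. By (a) and (23), $n^{-1}[1,\hat X]^\top\hat U=o_P(\eta)$. Thus $\|\hat U\|^2-\|H\hat U\|^2=o_P(\eta^2)$, and (b) follows from (a) and (22). □

Theorem 5 applies to every sequence of configurations satisfying Assumption A. It therefore holds uniformly over the neighborhoods in Theorem 4b. For log-concave errors $I_*=I$, and the two constants agree.

By the central limit theorem, $u_i^*$ is asymptotically normal with covariance $\Sigma(z_i)^{-1}/(n\lambda^2I_*)$. In the log-concave case this is the Cramér–Rao bound for locating the single point $z_i$ when all the other points, the numerical data, $\lambda$ and $\phi$ are known.

## Conclusion

When bad fit is caused by large additive error, formula two is the better loss function. Identity (2) explains why. Formula two maximizes a correlation, and that correlation carries the signal. Formula one multiplies formula two by the shape factor $\tau$. With a weak signal, formula two is close to one for every configuration, so the shape factor decides the outcome. Once that factor is removed, the rank order determines the configuration as soon as any method can. In the range of Theorem 5, and for log-concave errors, it does so with no asymptotic loss of precision.

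The results have definite limits. They concern large samples and global minimizers in the true dimension. The errors must be added to the distances before the monotone distortion is applied. For fixed $\lambda$ we have shown only that the error of formula two is at most $C\lambda^2$, and efficiency has been proved only for $n^{-1/2}\ll\lambda\ll n^{-1/4}$. We make no claim about the shape that formula two produces from purely random rankings.

## REFERENCES

Arias-Castro, E. (2017). Some theory for ordinal embedding. *Bernoulli, 23*, 1663–1693.

Buja, A., Logan, B. F., Reeds, J. A. & Shepp, L. A. (1994). Inequalities and positive-definite functions arising from a problem in multidimensional scaling. *Annals of Statistics, 22*, 406–438.

Damrich, S. & Kobak, D. (2026). Stochastic non-metric MDS for noisy high-dimensional data. arXiv:2611.28985.

De Leeuw, J. (2024). Majorizing stress formula two. arXiv:2407.18313.

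De Leeuw, J. & Stoop, I. (1984). Upper bounds for Kruskal's stress. *Psychometrika, 49*, 391–402.

Feng, O. Y., Kao, Y.-C., Xu, M. & Samworth, R. J. (2024). Optimal convex M-estimation via score matching. arXiv:2403.16688.

Gill, R. D. & Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli, 1*, 59–79.

Jain, L., Jamieson, K. & Nowak, R. (2016). Finite sample prediction and recovery bounds for ordinal embedding. *Advances in Neural Information Processing Systems, 29*.

Kleindessner, M. & von Luxburg, U. (2014). Uniqueness of ordinal embedding. *Proceedings of the 27th Conference on Learning Theory*, 40–67.

Kruskal, J. B. (1964a). Multidimensional scaling by optimizing goodness of fit to a nonmetric hypothesis. *Psychometrika, 29*, 1–27.

Kruskal, J. B. (1964b). Nonmetric multidimensional scaling: a numerical method. *Psychometrika, 29*, 115–129.

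Kruskal, J. B. & Carroll, J. D. (1969). Geometric models and badness-of-fit functions. In P. R. Krishnaiah (ed): *Multivariate Analysis II*. New York, Academic Press.

Ledoux, M. & Talagrand, M. (1991). *Probability in Banach Spaces*. Berlin, Springer.

Li, G., Tang, M., Charon, N. & Priebe, C. E. (2020). Central limit theorems for classical multidimensional scaling. *Electronic Journal of Statistics, 14*, 2362–2394.

Massart, P. (2000). About the constants in Talagrand's concentration inequalities for empirical processes. *Annals of Probability, 28*, 863–884.

Ramsay, J. O. (1977). Maximum likelihood estimation in multidimensional scaling. *Psychometrika, 42*, 241–266.

Stone, C. J. (1975). Adaptive maximum likelihood estimators of a location parameter. *Annals of Statistics, 3*, 267–284.

Székely, G. J. & Rizzo, M. L. (2013). Energy statistics: a class of statistics based on distances. *Journal of Statistical Planning and Inference, 143*, 1249–1272.

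Tu, S., Boczar, R., Simchowitz, M., Soltanolkotabi, M. & Recht, B. (2016). Low-rank solutions of linear matrix equations via Procrustes flow. *Proceedings of the 33rd International Conference on Machine Learning*, 964–973.
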